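# An Elementary Proof of Duality for Energy-Based Models with Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based models (EBMs) fit a Gibbs measure to data, most often by maximum likelihood. For infinitely wide shallow network energies, Domingo-Enrich et al. (2021) showed that this problem is dual to an entropy-regularized moment matching problem. We prove their theorem in about a page, from the inequality of arithmetic and geometric means, the completeness of $L^2$ and Fatou's lemma. The argument, which follows an idea of Csiszár and Matúš, uses no separation, minimax or compactness theorem. It covers both the *feature-learning* and the *lazy* regime, and replaces the continuity and growth hypotheses by one exponential moment. It does not presuppose that an optimal network exists, and an example shows that under the original hypotheses there may be none.

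## 1 Introduction

An energy-based model describes a distribution through an *energy* $f$: its density with respect to a base measure is proportional to $e^{-\beta f}$. When $f$ is linear in finitely many parameters, maximizing the likelihood is dual to maximizing entropy under moment conditions. This principle goes back to Jaynes (1957), and its regularized forms are standard in machine learning (Altun and Smola, 2006; Dudík et al., 2007).

An infinitely wide shallow network is also linear in its parameter, but that parameter is a signed measure over neurons (Bach, 2017). Domingo-Enrich, Bietti, Gabrié, Bruna and Vanden-Eijnden (2021), cited below as DBGBV, extended the duality to this setting. They used it to motivate training the neurons and the samples simultaneously.

Their proof builds weighted Banach spaces of measures and functions, applies Fenchel's duality theorem in them, and removes one of the weights by a limiting argument. It also calls on Kneser's minimax theorem, the Banach–Alaoglu theorem and two Riesz representation theorems. Together with its kernel counterpart it takes eleven lemmas. We show that the duality needs none of this machinery.

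## 2 Problem setup and main results

Let $(\mathcal X,\tau)$ be a probability space, $\beta>0$, and $\nu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ the empirical measure of the data. Maximum likelihood over a convex class $\mathcal F$ of energies is the problem

$$\sup_{f\in\mathcal F}\Big\{-\int f\,d\nu_n-\beta^{-1}\log\int e^{-\beta f}\,d\tau\Big\}.\tag{1}$$

The main theorem of DBGBV concerns the unit ball of the Barron space. It states that (1) has the same value as

$$\inf_{\nu\in\mathcal P(\mathcal X)}\ \sup_{f\in\mathcal F}\Big\{\beta^{-1}D_{\rm KL}(\nu\|\tau)+\int f\,d(\nu-\nu_n)\Big\},\tag{2}$$

and that the Gibbs measure of an optimal energy is the solution of (2).

Our proof starts by centering the energy on the data. With $h=\beta(f-\int f\,d\nu_n)$, the objective in (1) equals $-\beta^{-1}\log\|e^{-h/2}\|^2_{L^2(\tau)}$. Maximum likelihood therefore asks for the shortest of the vectors $e^{-h/2}$. These vectors are closed under weighted *geometric* means, which is enough to imitate the proof of the Hilbert projection theorem. Midpoints show that a minimizing sequence converges, and small steps away from the limit give a variational inequality. That inequality says exactly that the limit solves (2) with no duality gap.

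The result is Theorem 1 in Section 4. It follows by substitution from a statement about arbitrary convex classes, Theorem 2 in Appendix A. The whole proof consists of Appendix C and the first proof in Appendix D.

**Related work.** Equality of the values (1) and (2) is also known as an infimal convolution formula. Dupuis and Mao (2019, Theorem 2.4) give the shortest proof of it that we know. They invoke the formula for the conjugate of a sum on a locally convex space, the Donsker–Varadhan representation, and the lower semicontinuity and tight sublevel sets of relative entropy. Liu and Chaudhuri (2018) use the Fenchel–Moreau theorem, Ky Fan's minimax theorem and finitely additive measures; see also Birrell et al. (2022). The results of Dupuis–Mao and Liu–Chaudhuri just cited concern bounded functions, so they do not cover ReLU energies on $\mathbb R^d$. For kernel energies, Dai et al. (2019) apply a minimax theorem in reflexive spaces. In each case the exchange of infimum and supremum comes from a general theorem. Here it is obtained by constructing the optimal measure.

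The closest work in method is that of Csiszár and Matúš (2003, 2006, 2008, 2012), which builds on the parallelogram argument of Csiszár (1975). Inequality (6) below is the property that characterizes their *generalized maximum likelihood estimate*. The idea of obtaining it from geometric mixtures along a maximizing sequence is theirs. Their 2006 paper proves that this estimate exists in infinite dimensions. We have not seen its full text, and its proof may be close to Steps 2 and 3 of Appendix C. We claim no priority for (6). Our contribution is to show that the whole theorem of DBGBV reduces to it, and to derive both from a single inequality between unnormalized Gibbs weights. No result of the papers above is used in the proofs.

## 3 Background

**Notation.** $\mathcal P(\mathcal X)$ is the set of probability measures on $\mathcal X$. For a measurable space $\Theta$, $\mathcal M(\Theta)$ is the space of finite signed measures, with $\|\gamma\|_{\rm TV}=|\gamma|(\Theta)$. If $\nu$ has density $p$ with respect to $\mu$, then $D_{\rm KL}(\nu\|\mu)=\int p\log p\,d\mu$, where $0\log 0=0$. If there is no density, the divergence is $+\infty$. Functions on $\mathcal X$ that agree $\tau$-a.e. are identified when they are used as energies.

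The divergence is nonnegative, vanishes only at $\nu=\mu$, and is strictly convex in $\nu$ where finite. All three facts follow from the strict convexity of $s\log s$. Integrating Young's inequality $pm\le p\log p-p+e^m$ shows that, for measurable $m\ge0$,

$$D_{\rm KL}(\nu\|\tau)<\infty\ \text{ and }\ \int e^m\,d\tau<\infty\quad\Longrightarrow\quad\int m\,d\nu<\infty.\tag{3}$$

**The Barron space $\mathcal F_1$.** Fix a jointly measurable $\varphi:\mathcal X\times\Theta\to\mathbb R$. The elements of $\mathcal F_1$ are the networks $f_\gamma(x)=\int\varphi(x,\theta)\,d\gamma(\theta)$ with $\gamma\in\mathcal M(\Theta)$. We put $m_\gamma(x)=\int|\varphi(x,\theta)|\,d|\gamma|(\theta)$. We write $\nu_\gamma$ for the Gibbs measure whose $\tau$-density is proportional to $e^{-\beta f_\gamma}$.

**Maximum likelihood for $\mathcal F_1$-EBMs.** The data enter only through $g(\theta)=\frac1n\sum_i\varphi(x_i,\theta)$, and we allow any measurable $g:\Theta\to\mathbb R$ in its place. The parameter set and the log-likelihood are

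$$\Gamma=\Big\{\gamma\in\mathcal M(\Theta):\ \|\gamma\|_{\rm TV}\le1,\ \int|g|\,d|\gamma|<\infty,\ \int e^{\beta m_\gamma}\,d\tau<\infty\Big\},$$

$$\ell(\gamma)=-\int g\,d\gamma-\beta^{-1}\log\int e^{-\beta f_\gamma}\,d\tau.$$

The two finiteness conditions ensure that $\ell$ is defined. They hold on the whole unit ball when $g$ is bounded and $|\varphi(x,\theta)|\le\xi(x)$ with $\int e^{\beta\xi}d\tau<\infty$. The min-max objective is

$$L(\nu,\gamma)=\beta^{-1}D_{\rm KL}(\nu\|\tau)+\int r_\nu\,d\gamma,\qquad r_\nu(\theta)=\int\varphi(x,\theta)\,d\nu(x)-g(\theta),\tag{4}$$

with $L=+\infty$ when the divergence is infinite. Finally, $P(\nu)=\sup_{\gamma\in\Gamma}L(\nu,\gamma)$ and $\ell^\star=\sup_{\gamma\in\Gamma}\ell(\gamma)$.

## 4 Duality for $\mathcal F_1$-EBMs

We work under a single integrability condition.

**Assumption 1.** $\int e^{\beta|\varphi(x,\theta)|}\,d\tau(x)<\infty$ for every $\theta\in\Theta$.

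DBGBV assume more. They take $\mathcal X\subseteq\mathbb R^{d_1}$, $\Theta\subseteq\mathbb R^{d_2}$ and $\varphi$ continuous. They also require that either $\mathcal X$ is compact, or $\varphi$ has an envelope $\xi(x)>0$ such that, for some $\epsilon>0$,

$$\xi(x)+\log\xi(x)=o\Big(-\log\frac{d\tau}{d\lambda}(x)-(d_1+\epsilon)\log\|x\|\Big)\quad\text{as }\|x\|\to\infty,\tag{5}$$

where $\lambda$ is Lebesgue measure. Appendix D.1 checks that either alternative implies Assumption 1.

**Theorem 1.** *Under Assumption 1 the following hold.*

*(a) For every $\gamma\in\Gamma$, $\min_\nu L(\nu,\gamma)=\ell(\gamma)$. For every $\nu$ of finite divergence,*
$$P(\nu)=\beta^{-1}D_{\rm KL}(\nu\|\tau)+\sup_\theta|r_\nu(\theta)|.$$

*(b) There is no duality gap: $\inf_{\nu\in\mathcal P(\mathcal X)}P(\nu)=\ell^\star$.*

*(c) If $\ell^\star<\infty$, then $P$ has a unique minimizer $\nu^\star$, and*
$$D_{\rm KL}(\nu^\star\|\nu_\gamma)\le\beta\,\big(\ell^\star-\ell(\gamma)\big)\qquad\text{for all }\gamma\in\Gamma.\tag{6}$$

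*(d) If $\gamma^\star$ maximizes $\ell$, then $(\nu^\star,\gamma^\star)$ is a saddle point of $L$, and*
$$\frac{d\nu^\star}{d\tau}(x)\ \propto\ \exp\Big(-\beta\int\varphi(x,\theta)\,d\gamma^\star(\theta)\Big).$$

For empirical $g$ this gives Theorem 1 of DBGBV, and for bounded continuous $g$ it gives their Theorem 3. Appendix D.1 also confirms that maximizing $\ell$ is the Fenchel dual problem in their sense. Their Theorem 2, on the lazy regime, is treated in Appendix B.

DBGBV write a maximum over $\gamma$ where we write a supremum. The next result shows that the maximum exists for the usual networks, but that their hypotheses alone do not guarantee it.

**Proposition 1.** *(a) Let Assumption 1 hold, let $\Theta\subseteq\mathbb R^{d_2}$ be locally compact, and let $\Gamma$ be the whole unit ball. If $\varphi(x,\cdot)-g\in C_0(\Theta)$ for every $x$, then $\ell$ has a maximizer. In particular, under the hypotheses of DBGBV the likelihood has a maximizer when $\Theta$ is compact, and when $\varphi(x,\theta)=\langle(x,1),\theta\rangle_+/\|\theta\|$ on $\Theta=\mathbb R^{d_1+1}\setminus\{0\}$.*

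*(b) Let $\tau$ be uniform on $\mathcal X=[-1,1]$, let $\Theta=\mathbb R$ and $\varphi(x,\theta)=\tanh(\theta x_+)$, and take the single data point $x_1=0$. The hypotheses of DBGBV hold, but $\ell$ has no maximizer, and $\nu^\star$ is not the Gibbs measure of any energy in $\mathcal F_1$.*

When there is no maximizer, (6) takes the place of the Gibbs formula: $D_{\rm KL}(\nu^\star\|\nu_{\gamma_k})\to0$ along every maximizing sequence $(\gamma_k)$.

## 5 Discussion and outlook

The duality rests on the convexity of the energy class and on exponential integrability. The topology of $\Theta$ matters only for the separate question of whether the optimal density is represented by a network. Working with densities keeps the two questions apart, which is why no spaces of measures have to be constructed.

The argument applies to any convex class of energies with the required moment, including convex hulls of deep networks. It gives no information on non-convex classes or on the convergence of descent-ascent training.

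## A General duality result

Let $\mathcal H$ be a convex set of measurable real functions on the probability space $(\mathcal X,\tau)$. Assume that $0\in\mathcal H$ and that $\int e^{|h|}d\tau<\infty$ for every $h\in\mathcal H$. Define

$$Z(h)=\int e^{-h}\,d\tau,\qquad z=\inf_{h\in\mathcal H}Z(h),\qquad d\mu_h=\frac{e^{-h}}{Z(h)}\,d\tau,$$

$$J(\nu)=D_{\rm KL}(\nu\|\tau)+\sup_{h\in\mathcal H}\int h\,d\nu.$$

We set $J(\nu)=+\infty$ when the divergence is infinite. Otherwise each $h\in\mathcal H$ is $\nu$-integrable by (3).

**Theorem 2.** *We have $\inf_{\nu\in\mathcal P(\mathcal X)}J(\nu)=-\log z$. If $z>0$, then $J$ has a unique minimizer $\nu^\star$, and $D_{\rm KL}(\nu^\star\|\mu_h)\le\log(Z(h)/z)$ for all $h\in\mathcal H$.*

## B Duality for $\mathcal F_2$-EBMs

In the lazy regime one fixes $\tau_\Theta\in\mathcal P(\Theta)$ and uses the measures $\gamma=a\,\tau_\Theta$ with $\|a\|_{L^2(\tau_\Theta)}\le1$. Put $\xi_2(x)=\|\varphi(x,\cdot)\|_{L^2(\tau_\Theta)}$.

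**Corollary 1.** *If $g\in L^2(\tau_\Theta)$ and $\int e^{\beta\xi_2}d\tau<\infty$, then*

$$\min_{\nu\in\mathcal P(\mathcal X)}\Big\{\beta^{-1}D_{\rm KL}(\nu\|\tau)+\|r_\nu\|_{L^2(\tau_\Theta)}\Big\}=\max_{\|a\|_{L^2(\tau_\Theta)}\le1}\ell(a\,\tau_\Theta).$$

*Both extrema are attained. The minimizer is unique and equals $\nu_{a^\star\tau_\Theta}$ for every maximizer $a^\star$.*

Theorem 2 of DBGBV assumes $\xi_2\le C\xi$ with $\xi$ as in (5). By Lemma 1 in Appendix D.1, this implies our hypothesis.

## C Proofs of Appendix A

***Proof of Theorem 2.***

*Step 1: the lower bound.* Suppose $D_{\rm KL}(\nu\|\tau)<\infty$. Integrating $\log\frac{d\nu}{d\mu_h}=\log\frac{d\nu}{d\tau}+h+\log Z(h)$ against $\nu$ gives the classical Gibbs identity

$$D_{\rm KL}(\nu\|\tau)+\int h\,d\nu=D_{\rm KL}(\nu\|\mu_h)-\log Z(h).\tag{7}$$

Hence $J(\nu)\ge-\log z$ for every $\nu$. This settles the case $z=0$, so assume $z>0$.

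*Step 2: midpoints.* For $a,b\ge0$ and $0<t<1$, the inequality of arithmetic and geometric means says that

$$\Delta_t(a,b):=(1-t)a+tb-a^{1-t}b^t\ge0.$$

If $h',h\in\mathcal H$, then $Z((1-t)h'+th)\ge z$ because $\mathcal H$ is convex. Equivalently,

$$\int\Delta_t(e^{-h'},e^{-h})\,d\tau\le(1-t)Z(h')+tZ(h)-z.\tag{8}$$

Choose $h_k\in\mathcal H$ with $Z(h_k)\to z$. Since $\Delta_{1/2}(a,b)=\frac12(\sqrt a-\sqrt b)^2$, inequality (8) at $t=\frac12$ reads

$$\big\|e^{-h_j/2}-e^{-h_k/2}\big\|_{L^2(\tau)}^2\le Z(h_j)+Z(h_k)-2z.$$

So $e^{-h_k/2}$ converges in $L^2(\tau)$, and also almost everywhere after passing to a subsequence. Let $q=\lim_k e^{-h_k}$. Convergence of the $L^2$ norms gives $\int q\,d\tau=z$, so $d\nu^\star=(q/z)\,d\tau$ defines a probability measure.

*Step 3: small steps.* Fix $h\in\mathcal H$, take $h'=h_k$ in (8), and let $k\to\infty$. By Fatou's lemma,

$$\int\frac{\Delta_t(q,e^{-h})}{t}\,d\tau\le Z(h)-z.$$

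For $a\ge0$ and $b>0$ we have $\Delta_t(a,b)/t\to b-a+a\log(a/b)$ as $t\downarrow0$. Fatou's lemma again gives

$$\int\big(e^{-h}-q+q\log q+qh\big)\,d\tau\le Z(h)-z.$$

The first two terms integrate to $Z(h)-z$, which leaves

$$\int(q\log q+qh)\,d\tau\le0.\tag{9}$$

The case $h=0$ shows that $D_{\rm KL}(\nu^\star\|\tau)<\infty$. For general $h$, dividing (9) by $z$ gives

$$D_{\rm KL}(\nu^\star\|\tau)+\int h\,d\nu^\star\le-\log z.\tag{10}$$

Taking the supremum over $h$ and using Step 1, we get $J(\nu^\star)=-\log z=\inf J$. The minimizer is unique because $J$ is the sum of a strictly convex function and a convex one. Substituting (7) into (10) gives $D_{\rm KL}(\nu^\star\|\mu_h)\le\log(Z(h)/z)$. ∎

## D Proofs of Section 4 and additional results

***Proof of Theorem 1.*** The set $\Gamma$ is convex, because $|(1-t)\gamma+t\gamma'|\le(1-t)|\gamma|+t|\gamma'|$ and the exponential is convex and increasing. It contains $0$, and by Assumption 1 it contains every $\pm\delta_\theta$. Define

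$$h_\gamma=\beta\Big(f_\gamma-\int g\,d\gamma\Big),\qquad\mathcal H=\{h_\gamma:\gamma\in\Gamma\}.$$

The map $\gamma\mapsto h_\gamma$ is linear and $|h_\gamma|\le\beta m_\gamma+\beta\int|g|\,d|\gamma|$. So $\mathcal H$ satisfies the hypotheses of Theorem 2. Directly from the definitions,

$$Z(h_\gamma)=e^{-\beta\ell(\gamma)},\qquad-\log z=\beta\ell^\star,\qquad\mu_{h_\gamma}=\nu_\gamma.$$

If $D_{\rm KL}(\nu\|\tau)<\infty$, then $\int m_\gamma\,d\nu<\infty$ by (3). Taking $\gamma=\delta_\theta$ shows that $r_\nu$ is defined everywhere. For general $\gamma\in\Gamma$, Fubini's theorem gives $\int h_\gamma\,d\nu=\beta\int r_\nu\,d\gamma$. Therefore $J=\beta P$, and (b) and (c) are the conclusions of Theorem 2.

Identity (7) now reads $L(\nu,\gamma)=\ell(\gamma)+\beta^{-1}D_{\rm KL}(\nu\|\nu_\gamma)$. If $\nu_\gamma$ has finite divergence from $\tau$, it attains the minimum in (a). Under Assumption 1 alone that divergence can be infinite, and the minimum in (a) is then understood as an infimum. It is approached by conditioning $\nu_\gamma$ on $E_k=\{|h_\gamma|\le k\}$: the conditioned measure has a bounded $\tau$-density, and its divergence from $\nu_\gamma$ is $-\log\nu_\gamma(E_k)\to0$. The formula for $P$ holds because $\int r_\nu\,d\gamma\le\sup_\theta|r_\nu(\theta)|$ on $\Gamma$, and the measures $\pm\delta_\theta$ approach this bound.

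For (d), inequality (6) at $\gamma^\star$ gives $\nu^\star=\nu_{\gamma^\star}$. For all $\nu$ and $\gamma$ we have

$$L(\nu^\star,\gamma)\le P(\nu^\star)=\ell(\gamma^\star)\le L(\nu,\gamma^\star),$$

which is the saddle point property. ∎

***Proof of Proposition 1.*** (a) This is the usual compactness argument, and it plays no part in Theorem 1. The unit ball of $\mathcal M(\Theta)=C_0(\Theta)^*$ is weak-* sequentially compact, since $C_0(\Theta)$ is separable. So some maximizing sequence $\gamma_k$ converges weak-* to some $\gamma^\star\in\Gamma$. As $\varphi(x,\cdot)-g\in C_0(\Theta)$, we get $h_{\gamma_k}\to h_{\gamma^\star}$ pointwise. Fatou's lemma gives $Z(h_{\gamma^\star})\le z$, so $\gamma^\star$ is a maximizer.

Under the hypotheses of DBGBV with $\Theta$ compact, every continuous function lies in $C_0(\Theta)$, and $\Gamma$ is the whole ball by Appendix D.1. For the normalized ReLU, pushing $\gamma$ forward by $\theta\mapsto\theta/\|\theta\|$ preserves $f_\gamma$ and does not increase $\|\gamma\|_{\rm TV}$. This reduces $\Theta$ to the unit sphere.

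(b) Here $\mathcal X$ is compact, $\varphi$ is bounded and continuous, and $g=0$. If $\|\gamma\|_{\rm TV}\le1$, then $f_\gamma=0$ on $[-1,0]$, and $f_\gamma<1$ on $(0,1]$ because $|\tanh|<1$. Thus $Z(h_\gamma)>\frac12(1+e^{-\beta})$. On the other hand, $f_{\delta_k}\to\mathbf 1_{(0,1]}$ boundedly as $k\to\infty$. So $z=\frac12(1+e^{-\beta})$, and this value is not attained.

Running Step 2 of Appendix C with the sequence $h_{\delta_k}$ shows that $\nu^\star$ has density proportional to $\exp(-\beta\mathbf 1_{(0,1]})$. This density has a jump, whereas every $f_\gamma$ is continuous by dominated convergence. ∎

The existence argument of DBGBV relies on their Lemma 10, which asserts that the unit ball of $\mathcal M(\Theta)$ is compact in the topology induced by $C_b(\Theta)$. This fails for $\Theta=\mathbb R$. A cluster point of $(\delta_k)$ would have total mass one and yet annihilate every compactly supported continuous function.

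### D.1 Link with the hypotheses of DBGBV

We read the envelope condition as it is used in their proofs:

- The bound is two-sided: $|\varphi(x,\theta)|\le K\xi(x)$ for a constant $K$.
- The function $\xi$ is measurable and bounded on bounded sets.
- Writing $R(x)$ for the expression inside $o(\cdot)$ in (5), for every $t>0$ we have $t(\xi+\log\xi)\le R$ outside a bounded set.

**Lemma 1.** *Under these conditions, $\int e^{t\xi}\,d\tau<\infty$ for every $t>0$.*

*Proof.* Choose $\rho\ge1$ such that $t(\xi+\log\xi)\le R$ for $\|x\|\ge\rho$. On the set where $\|x\|\ge\rho$ and $\xi(x)\ge1$ we have $t\xi\le R$. This says that $e^{t\xi}\,\frac{d\tau}{d\lambda}\le\|x\|^{-d_1-\epsilon}$, which is Lebesgue integrable there. On the complement, $\xi$ is bounded. ∎

So if there is an envelope, Assumption 1 holds. The function $g$ is bounded, either by hypothesis or because $|g|\le\frac Kn\sum_i\xi(x_i)$. Consequently $\Gamma$ is the whole unit ball, and $\ell^\star\le P(\tau)\le K\int\xi\,d\tau+\sup|g|<\infty$. Every $\nu_\gamma$ also has finite divergence from $\tau$, so the minimum in Theorem 1(a) is attained.

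If $\mathcal X$ is compact, each $\varphi(\cdot,\theta)$ is bounded, so Assumption 1 again holds. When $\varphi$ is bounded, the previous paragraph applies with a constant envelope. When it is unbounded in $\theta$, the integral defining $f_\gamma$ can diverge on part of the unit ball, so some restriction of the ball is unavoidable. In that case $\Gamma$ still contains every compactly supported measure in the ball.

The bound printed in DBGBV is the one-sided $\varphi\le\xi$, but the theorem is false under that reading. Let $\tau$ be the standard Gaussian on $\mathbb R$, and take one neuron $\varphi(x)=-x^4$, with $\xi=1$ and $x_1=2$. Then $\gamma$ is a number in $[-1,1]$. The log-likelihood is $-\infty$ for $\gamma>0$, and by Jensen's inequality it is at most $13\gamma$ for $\gamma\le0$. So $\gamma^\star=0$ and the optimal value is $0$. Yet the Gibbs measure of $\gamma^\star$ is $\tau$, at which the objective of (2) equals $|16-3|=13$.

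Finally, we identify the Fenchel dual when there is an envelope and $g\in C_b(\Theta)$. Put

$$F(\nu)=\beta^{-1}D_{\rm KL}(\nu\|\tau),\qquad A\nu=\int\varphi(x,\cdot)\,d\nu(x),\qquad G(\psi)=\|\psi-g\|_\infty\quad(\psi\in C_b(\Theta)).$$

When $F(\nu)<\infty$, (3) and dominated convergence give $A\nu\in C_b(\Theta)$, and Theorem 1(a) gives $P=F+G\circ A$. By definition, the Fenchel dual maximizes $-F^*(-f_\gamma)-G^*(\gamma)$ over $\gamma\in\mathcal M(\Theta)$. Substituting $\psi=g+u$,

$$G^*(\gamma)=\int g\,d\gamma+\sup_{u\in C_b(\Theta)}\Big\{\int u\,d\gamma-\|u\|_\infty\Big\}.$$

Since $\|\gamma\|_{\rm TV}=\sup_{\|u\|_\infty\le1}\int u\,d\gamma$, the last supremum is $0$ on the unit ball and $+\infty$ outside it. On the ball, Theorem 1(a) gives $F^*(-f_\gamma)=\beta^{-1}\log\int e^{-\beta f_\gamma}d\tau$. The dual objective is therefore $\ell$.

## E Proofs of Appendix B

***Proof of Corollary 1.*** For $\gamma=a\,\tau_\Theta$ with $\|a\|_{L^2}\le1$, the Cauchy–Schwarz inequality gives $m_\gamma\le\xi_2$. So Theorem 2 applies to the convex set of the corresponding functions $h_\gamma$.

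If $D_{\rm KL}(\nu\|\tau)<\infty$, then $\int\xi_2\,d\nu<\infty$ by (3). Minkowski's integral inequality then gives $r_\nu\in L^2(\tau_\Theta)$, and Fubini's theorem gives $\int h_\gamma\,d\nu=\beta\langle r_\nu,a\rangle$. The supremum of this over $a$ is $\beta\|r_\nu\|_{L^2}$. Hence $J/\beta$ is the objective on the left of the corollary, and $z>0$ because $J(\tau)<\infty$. Theorem 2 now yields every claim except the existence of $a^\star$.

For that, take a maximizing sequence $a_k$ that converges weakly to some $a^\star$ in the unit ball of the Hilbert space $L^2(\tau_\Theta)$. Then $h_{a_k\tau_\Theta}(x)\to h_{a^\star\tau_\Theta}(x)$ wherever $\xi_2(x)<\infty$, which is almost everywhere. Fatou's lemma gives $Z(h_{a^\star\tau_\Theta})\le z$, so $a^\star$ is a maximizer. ∎
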